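# MINIMAX PREDICTION OF A SAMPLE DISTRIBUTION FUNCTION UNDER LOSSES CONVEX IN THE QUANTILES

Claude

*Autonomous unpublished manuscript*

**1.** Let $X=(X_1,\dots,X_m)$ and $Y=(Y_1,\dots,Y_n)$ be independent samples from a distribution function $F$ about which nothing is assumed. The statistician sees $X$ and has to predict the sample distribution function of $Y$. Trybuła [14] found the minimax predictor when the loss is the squared error integrated with respect to a finite measure $W$.

We extend his theorem to every continuous loss which is jointly convex in the two quantile functions. For $W$ without atoms and all $m,n$, the minimax risk is exactly the value of a binomial problem, and it is attained by a predictor whose quantile function is linear in the spacings of $X$. For Trybuła's loss atoms are allowed. The convexity assumption cannot be omitted.

The class contains the $q$-th power of the Wasserstein distance of order $r$ on $[0,1]$, for all finite $r,q\ge1$. For these losses we also find the minimax risk, and a predictor attaining it, up to a factor $1+O(1/m+1/n)$. When $r>1$, neither Trybuła's predictor nor the sample distribution function of $X$ is even asymptotically minimax. The main result is Theorem 5.

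**2.** Denote by $F_m$ and $\hat F$ the sample distribution functions of $X$ and $Y$, and normalize $W$ to be a probability measure. A *predictor* is a measurable function $\Phi(t)=\Phi(t,X)$ with values in $[0,1]$, non-decreasing in $t$. For a non-decreasing $H:\mathbb R\to[0,1]$ put
$$Q_H(u)=W\{t:H(t)<u\},\qquad 0<u<1 .$$
If $W$ is Lebesgue measure on $[0,1]$ and $H$ is a distribution function on this interval, $Q_H$ is the usual quantile function.

Let $\mathcal Q$ be the set of non-decreasing functions from $(0,1)$ to $[0,1]$. It is a compact convex subset of $L^1(0,1)$. We consider losses and risks
$$L(\hat F,\Phi)=\Lambda(Q_{\hat F},Q_\Phi),\qquad R(F,\Phi)=\mathrm E_FL(\hat F,\Phi),\qquad V=\inf_\Phi\sup_FR(F,\Phi),$$
where $\Lambda$ is continuous on $\mathcal Q\times\mathcal Q$. The loss is *convex in the quantiles* if $\Lambda$ is convex. Two examples, with $1\le r,q<\infty$, are
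$$L=\Big(\int_0^1|Q_{\hat F}(u)-Q_\Phi(u)|^r\,du\Big)^{q/r},\tag{1}$$
$$L=\Big(\int|\hat F(t)-\Phi(t)|^r\,dW(t)\Big)^{q/r}.\tag{2}$$
The Wasserstein loss (1) is always convex in the quantiles. For (2), note that the sets $\{H<u\}$ are half-lines, so that for $0\le c<1$
$$\int(H_1-H_2-c)_+\,dW=\int_c^1W\{H_2<u-c,\ H_1\ge u\}\,du=\int_c^1\big(Q_{H_2}(u-c)-Q_{H_1}(u)\big)_+\,du .$$
On $[-1,1]$ the function $|x|^r$ is a mixture of the functions $(\pm x-c)_+$ with respect to a finite positive measure. Hence (2) has the required form, and it is convex in the quantiles if $q\ge r$. Trybuła's loss is (2) with $r=q=2$.

Write $e_y$ for the indicator of $(y,\infty)$. Let $K$ and $ny$ be independent binomial variables with parameters $(m,p)$ and $(n,p)$. For $g=(g_0,\dots,g_m)\in\mathcal Q^{m+1}$ define
$$R_0(p,g)=\mathrm E_p\Lambda(e_y,g_K),\qquad v=\min_g\max_{0\le p\le1}R_0(p,g).\tag{3}$$
The minimum exists by compactness.

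Finally, let $a$ be the unique root in $(0,\frac12]$ of
$$4a^2=\frac1n+\frac{(1-2a)^2}{m}.\tag{4}$$
This is the constant of [14], where the minimax predictor is $\Phi_0=a+(1-2a)F_m$. Considering separately $a\le\frac14$ and $a>\frac14$, we get
$$4a^2\le\frac1m+\frac1n\le32a^2 .\tag{5}$$
Adding the variance and the squared bias gives
$$\mathrm E_p\big(y-a-(1-2a)K/m\big)^2=a^2\quad\text{for every }p.\tag{6}$$

**3.** We begin with upper bounds. Let $\lambda_k=W\{t:mF_m(t)=k\}$, $k=0,\dots,m$, be the spacings of $X$ measured by $W$. Denote by $\Phi_g$ a predictor for which
$$Q_{\Phi_g}=\sum_{k=0}^m\lambda_kg_k .\tag{7}$$
If $W$ has no atoms, such a predictor exists: take for $\Phi_g(t)$ the length of the set $\{u:\sum\lambda_kg_k(u)\le W(-\infty,t]\}$. If $g_k=e_{d_k}$ with $0\le d_0\le\dots\le d_m\le1$, it exists for every $W$: take $\Phi_g(t)=d_{mF_m(t)}$.

**THEOREM 1.** *If the loss is convex in the quantiles and $\Phi_g$ satisfies (7), then for every $F$*
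$$R(F,\Phi_g)\le\int R_0(F(t),g)\,dW(t).$$

Proof. By the definition of $Q_{\hat F}$ and by (7),
$$(Q_{\hat F},Q_{\Phi_g})=\int\big(e_{\hat F(t)},\,g_{mF_m(t)}\big)\,dW(t).$$
This is a finite convex combination, so
$$L(\hat F,\Phi_g)\le\int\Lambda\big(e_{\hat F(t)},g_{mF_m(t)}\big)\,dW(t).$$
For fixed $t$ the pair $(mF_m(t),\hat F(t))$ is distributed as $(K,y)$ with $p=F(t)$. Taking expectations ends the proof. ∎

We now construct a nearly optimal $g$ for the loss (1). Put $s=q/r$. The letters $C,c$ denote positive constants which, like those implied by $O(\cdot)$, depend only on $r$ and $q$. Let $Z$ be standard normal, with density $\varphi$ and distribution function $\mathcal N$, and let $H_3(x)=x^3-3x$.

Let $\mathcal G$ be the set of non-decreasing $G:\mathbb R\to[0,1]$ for which
$$\rho_G(z)=\int_{-\infty}^\infty|e_z(u)-G(u)|^r\,du$$
is finite. Since $\rho_G'=G^r-(1-G)^r$ almost everywhere, $\rho_G$ is convex and 1-Lipschitz. Minkowski's inequality gives
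$$|z-z'|^{1/r}\le\rho_G(z)^{1/r}+\rho_G(z')^{1/r}.\tag{8}$$
The reflection $\check G(u)=1-G(-u)$ satisfies $\rho_{\check G}(z)=\rho_G(-z)$. Define
$$\kappa=\kappa_{r,q}=\inf_{G\in\mathcal G}\mathrm E\,\rho_G(Z)^s .\tag{9}$$

**LEMMA 1.** *The infimum (9) is positive and is attained at some $G_*$ for which $\rho_{G_*}$ is even. If $r=1$, then $\kappa=\mathrm E|Z|^q$ and one can take $G_*=e_0$. If $r>1$, then $\kappa<\mathrm E|Z|^s$ and $\min\rho_{G_*}>0$.*

Proof. A minimizer exists by Helly's theorem and Fatou's lemma, and then $\kappa>0$ by (8). The quantity $\rho_G(z)^s=\|e_z-G\|_r^q$ is convex in $G$, so we may replace a minimizer $G$ by $(G+\check G)/2$.

If $r=1$, then
$$\rho_G(z)=\int|z-u|\,dG(u)\ge|z-d|=\rho_{e_d}(z),\tag{10}$$
where $d$ is the mean of $G$. Moreover, $\mathrm E|Z-d|^q$ is least at $d=0$.

If $r>1$, put $G_\eta=(1-\eta)e_0+\eta(e_{-1}+e_1)/2$. The derivative of $\rho_{G_\eta}(z)$ at $\eta=0$ is $-\frac r2\min(|z|,1)$. Thus for $z\ne0$ the difference quotients of the convex function $\eta\mapsto\rho_{G_\eta}(z)^s$ decrease to a negative limit as $\eta\downarrow0$. By monotone convergence, $\kappa<\mathrm E|Z|^s$. In particular $G_*\neq e_0$, so $\min\rho_{G_*}=\rho_{G_*}(0)>0$. ∎

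Call a locally absolutely continuous function $f$ *regular with constant $B$* if, for each $x\ge0$, the supremum of $|f'|$ and the variation of $f'$ on $[-x,x]$ are at most $B(1+x)^q$. The function $\rho_G'$ is monotone and bounded, and $\rho_G^{s-1}$ has at most two intervals of monotonicity. Therefore:

(R) *If $\rho_G(0)\le M$, and either $s\ge1$ or $\inf\rho_G\ge\delta>0$, then $\rho_G^s$ is regular with a constant depending only on $M,\delta,r,q$.*

In particular $f_*=\rho_{G_*}^s$ is regular. It is also even, unbounded, and non-decreasing on $[0,\infty)$.

The following expansion of Edgeworth type will serve for both bounds.

**LEMMA 2.** *Let $\frac14\le\mu\le\frac34$ and $0\le\theta\le1$. Let $J$ be the number of successes in $n$ trials whose common success probability has the beta distribution with parameters $\mu/\theta$ and $(1-\mu)/\theta$ (and equals $\mu$ if $\theta=0$). Put*
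$$\varepsilon^2=\frac1n+\theta,\quad\tau=\varepsilon\sqrt{\mu(1-\mu)},\quad\xi=\frac{J/n-\mu}{\tau},\quad\gamma=\frac{1-2\mu}{3\tau}\Big(\theta+\frac1{2n}\Big).$$
*Then $\mathrm E\xi=0$, $\mathrm E\xi^2=1/(1+\theta)$ and $|\gamma|\le|2\mu-1|\varepsilon$. For every $f$ regular with constant $B$,*
$$\big|\mathrm Ef(\xi)-\mathrm Ef(Z)\big(1+\gamma H_3(Z)\big)\big|\le CB\varepsilon^2 .$$

Proof. Only the last assertion needs proof. We may assume that $f(0)=0$. We may also assume that $\varepsilon$ is small, since otherwise $\xi$ is bounded.

Let $\pi_j=\mathrm P(J=j)$ and $x_j=(j/n-\mu)/\tau$. The step of this lattice is $h=1/(n\tau)\le3\varepsilon$. We have $\pi_{j+1}/\pi_j=A_j/B_j$, where
$$A_j=(n-j)(\mu+j\theta),\qquad B_j=(j+1)\big(1-\mu+(n-j-1)\theta\big).$$
For $\theta\le\frac14$ this ratio decreases in $j$. With $x=x_j+h/2$, direct substitution gives
$$\frac{B_j-A_j}{B_j+A_j}=\frac h2\cdot\frac{(1-2\theta)x+3\gamma}{1+3\gamma x-\theta x^2+(1-\theta)h^2/4}.$$
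Hence for $|x|\le\varepsilon^{-1/4}+1$
$$\log(\pi_{j+1}/\pi_j)=-h\big[x+3\gamma(1-x^2)+O(\varepsilon^2(1+|x|^3))\big].$$
Sum these relations, starting from the lattice point nearest to zero. For some $\chi>0$ and all $|x_j|\le\varepsilon^{-1/4}$ we obtain
$$\pi_j=\chi h\varphi(x_j)\exp\big[\gamma H_3(x_j)+O(\varepsilon^2(1+x_j^4))\big].$$
The exponent is bounded, so in this range
$$\pi_j=\chi h\big[\varphi(x_j)(1+\gamma H_3(x_j))+O(\varepsilon^2e^{-|x_j|})\big].\tag{11}$$
At the two ends of the range $\pi_j\le C\chi h\varepsilon^2e^{-|x_j|}$. By the monotonicity of the ratios, each further step outwards multiplies $\pi_j$ by at most $e^{-h}$. Thus (11) holds for all integers $j$.

The trapezoidal rule gives $|h\sum\psi(x_j)-\int\psi|\le h^2\operatorname{var}(\psi')/8$, where var is the total variation. Applied to $\psi=\varphi(1+\gamma H_3)$, it shows that $\chi=1+O(\varepsilon^2)$. Applied to $\psi=f\varphi(1+\gamma H_3)$, for which $\operatorname{var}(\psi')\le CB$, it gives the lemma. ∎

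**LEMMA 3.** *There is an integer $N=N(r,q)\ge1$ such that, with $\beta(w)=w(1-w^2)^N$,*
$$\Psi(w):=\mathrm Ef_*\big(\sqrt{1-w^2}\,Z+\beta(w)\big)\le\kappa-cw^4\qquad(|w|\le1).$$
*If $q\ge r$, one can take $N=1$.*

Proof. The function $U(\sigma,b)=\mathrm Ef_*(\sigma Z+b)$ is continuous and even in $b$. For $\sigma>0$ it is smooth and satisfies $\partial U/\partial(\sigma^2)=\frac12U_{bb}$. Also $U(1,0)=\kappa$ and $c_0:=U_{bb}(1,0)=\mathrm EZf_*'(Z)>0$. By Taylor's formula, for $|b|\le|w|\le\frac12$,
$$U\big(\sqrt{1-w^2},b\big)\le\kappa-\tfrac12c_0(w^2-b^2)+C_0w^4 .$$
Choose $w_0\le\frac12$ with $c_0/(4w_0^2)\ge C_0+1$. If $2N\ge w_0^{-2}$ and $|w|\le w_0$, then
$$w^2-\beta(w)^2\ge\frac{2Nw^4}{1+2Nw^2}\ge\frac{w^4}{2w_0^2},$$
so $\Psi(w)\le\kappa-w^4$. On $w_0\le|w|\le1$, as $N\to\infty$, the function $\Psi$ tends uniformly to
$$U\big(\sqrt{1-w^2},0\big)\le U\big(\sqrt{1-w_0^2},0\big)<\kappa.$$
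This proves the first assertion.

If $q\ge r$, then $f_*$ is convex, and $f_*''$ is a non-zero symmetric positive measure. The function
$$e^{b^2/2\sigma^2}U_{bb}(\sigma,b)=\int\sigma^{-1}\varphi(x/\sigma)\cosh(xb/\sigma^2)\,f_*''(dx)$$
is therefore positive and non-decreasing in $b\ge0$. Take $N=1$, $0<w<1$, $\sigma^2=1-w^2$ and $b=\beta(w)$. Integrating $U_{bb}$ from $0$ to $b$ gives
$$0\le U_b\le be^{b^2/2\sigma^2}U_{bb}\le w(1-w^2)e^{w^2/2}U_{bb}\le wU_{bb}.$$
Consequently
$$\Psi'(w)=-wU_{bb}+(1-3w^2)U_b\le-w\min(3w^2,1)\,U_{bb}.$$
Since $U_{bb}\ge c$ for $w\le\frac12$ and $\Psi$ is even, the second assertion follows. ∎

Define $g^*\in\mathcal Q^{m+1}$ by
$$g_k^*(u)=G_*\Big(\frac{u-u_k}{a}\Big),\qquad u_k=\frac km-a\,\beta\Big(\frac{2k}m-1\Big).\tag{12}$$

**THEOREM 2.** *For the loss (1) and all $m,n,p$ we have $R_0(p,g^*)\le\kappa a^s(1+Ca^2)$.*

Proof. Put $T=(y-u_K)/a$. Extending the integral in (1) to the whole line gives $\Lambda(e_y,g_K^*)\le a^sf_*(T)$. It is therefore enough to show that $\mathrm Ef_*(T)\le\kappa+Ca^2$.

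Let $x=K/m$ and $w=2p-1$. By (5) and Hoeffding's inequality, each moment of $(x-p)/a$ and of $(y-p)/a$ is bounded uniformly in $m,n,p$. In particular $\mathrm Ef_*(T)\le C$, and we may assume that $a$ is small. Taylor's formula gives
$$T=S+\beta(w)+O\big((x-p)^2\big),\qquad S=\frac{y-p-(1-2a\beta'(w))(x-p)}{a}.$$
As $f_*'$ grows polynomially,
$$\mathrm Ef_*(T)=\mathrm Ef_*(S+\beta(w))+O(a^2).\tag{13}$$
Since $\beta'(w)=1+O(w^2)$, relations (4) and (5) show that the variance of $S$ is
$$\sigma^2=\frac{1-w^2}{4a^2}\Big(\frac1n+\frac{(1-2a\beta'(w))^2}{m}\Big)=(1-w^2)\big(1+O(aw^2)\big).\tag{14}$$

Suppose that $|w|>\frac12$. The variable $S$ is a sum of independent centred terms bounded by $Ca$. By the central limit theorem, applied along sequences on which $w$ converges, and by the moment bounds, $\mathrm Ef_*(S+\beta(w))-\Psi(w)\to0$ uniformly as $a\to0$. By Lemma 3, $\mathrm Ef_*(S+\beta(w))\le\kappa$ for small $a$.

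Suppose that $|w|\le\frac12$. Write $S=\sigma_1\xi_1-\sigma_2\xi_2$, where $\xi_1,\xi_2$ are the standardized $y$ and $x$, and $\sigma_1^2+\sigma_2^2=\sigma^2$. Apply Lemma 2 with $\theta=0$ to one variable at a time. The regularity constant is polynomial in the variable held fixed, so
$$\mathrm Ef_*(S+\beta(w))=\mathrm E\Big[f_*\big(\sigma_1Z_1-\sigma_2Z_2+\beta(w)\big)\prod_{i=1}^2\big(1+\gamma_iH_3(Z_i)\big)\Big]+O(a^2).$$
Here $Z_1,Z_2$ are independent standard normal variables and $|\gamma_i|\le Ca|w|$.

The term with $\gamma_1\gamma_2$ is $O(a^2)$. The coefficient of $\gamma_i$ would vanish if $\beta(w)$ were zero, because $f_*$ is even and $H_3$ is odd. That coefficient is therefore $O(|w|)$. Using (14) and Lemma 3, we get
$$\mathrm Ef_*(S+\beta(w))\le\kappa-cw^4+Caw^2+Ca^2\le\kappa+C'a^2 .$$
Together with (13) this proves the theorem. ∎

**4.** We turn to the strategies of nature. As in [12] and [14], we use the distributions $F_{l,p}$ with mass $p$ at $-l$ and mass $1-p$ at $l$.

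**THEOREM 3.** *For every $W$ and every loss convex in the quantiles, $V\ge v$.*

Proof. Under $F_{l,p}$ let $K$ and $ny$ count the observations equal to $-l$ in $X$ and in $Y$. Then
$$\|Q_{\hat F}-e_y\|_1\le1-W[-l,l).$$
By the uniform continuity of $\Lambda$, we have $L(\hat F,\Phi)\ge\Lambda(e_y,Q_\Phi)-\eta_l$, where $\eta_l\to0$ does not depend on $\Phi$ or on the samples.

Let $g_k\in\mathcal Q$ be the average of $Q_\Phi$ over the $\binom mk$ samples with $K=k$. These samples are equally likely, and $Y$ is independent of $X$. Convexity gives $R(F_{l,p},\Phi)\ge R_0(p,g)-\eta_l$ for every $p$. Hence $\sup_FR(F,\Phi)\ge v-\eta_l$, and we let $l\to\infty$. ∎

If $W$ is Lebesgue measure on $[0,1]$, the same proof works with the points $0,1$ in place of $-l,l$ and with $\eta_l=0$.

To bound $v$ from below for the loss (1), we must show that the skewness of a posterior distribution has no first-order effect on the Bayes risk.

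**LEMMA 4.** *In the notation of Lemma 2, for every $G\in\mathcal G$,*
$$\mathrm E\rho_G(\xi)^s\ge\kappa-C\big(|\gamma|^{3/2}+\varepsilon^2\big).$$

Proof. We may assume that $\varepsilon$ is small. Write $\rho=\rho_G$ and $f=\rho^s$. We first dispose of two cases.

If $\rho(0)>M>2$, then $\mathrm Ef(\xi)\ge\frac34(M-2)^s$, because $\mathrm P(|\xi|\le2)\ge\frac34$. Fix $M$ so that this is at least $\kappa$.

Suppose next that $s<1$, so that $r>1$, and that $\rho(z_0)<\delta$ for some $z_0$. By (8),
$$(\mathrm Ef(\xi))^{1/q}\ge(\mathrm E|\xi-z_0|^s)^{1/q}-\delta^{1/r}.$$
As $\varepsilon\to0$, $\xi$ tends in law to $Z$ by Lemma 2. Since $\mathrm E\xi^2\le1$, the two variables can be coupled so that $\mathrm E|\xi-Z|^s\to0$. Thus, uniformly in $z_0$,
$$\mathrm E|\xi-z_0|^s\ge\mathrm E|Z-z_0|^s-o(1)\ge\mathrm E|Z|^s-o(1).$$
By Lemma 1 we can fix $\delta$ so that $\mathrm Ef(\xi)\ge\kappa$ in this case too.

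In all remaining cases (R) applies. Put $\Delta=\mathrm Ef(Z)-\kappa$, so that $0\le\Delta\le C$. By Lemma 2,
$$\mathrm Ef(\xi)\ge\kappa+\Delta-|\gamma|\,|\mathrm Ef(Z)H_3(Z)|-C\varepsilon^2 .$$
Since $\Delta-C|\gamma|\Delta^{1/3}\ge-C'|\gamma|^{3/2}$ and $H_3$ is odd, it suffices to prove that
$$\mathrm E\big|\big(f(Z)-f(-Z)\big)H_3(Z)\big|\le C\Delta^{1/3}.\tag{15}$$
We use the inequality
$$\frac{x^\nu+x'^\nu}2-\Big(\frac{x+x'}2\Big)^\nu\ge c_\nu\frac{(x^\nu-x'^\nu)^2}{x^\nu+x'^\nu}\qquad(x,x'\ge0,\ \nu>1),\tag{16}$$
with $0/0=0$. By homogeneity it is enough to check it for $x+x'=2$. There the left side vanishes only at $x=1$, where its second derivative is positive.

Put $A(z)=\rho(z)^{1/r}$, $\bar G=(G+\check G)/2$ and $\bar A(z)=\|e_z-\bar G\|_r$. Then
$$\bar A(z)\le\tfrac12\big(A(z)+A(-z)\big),\qquad\mathrm E\bar A(Z)^q\ge\kappa.$$

*Case $q>1$.* Inequality (16) with $\nu=q$ gives
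$$\Delta\ge c\,\mathrm E\frac{(f(Z)-f(-Z))^2}{f(Z)+f(-Z)}.$$
By the Schwarz inequality the left side of (15) is at most $C\Delta^{1/2}$, which is enough.

*Case $q=r=1$.* By (10) we may assume from the start that $G=e_d$. Then $|d|\le M$ and $\Delta\ge cd^2$, while $|f(z)-f(-z)|\le2|d|$. Again (15) follows.

*Case $q=1<r$.* Here $f=A$ and $\delta\le\rho(z)\le M+|z|$. The function
$$D(z)=\tfrac12\big(A(z)+A(-z)\big)-\bar A(z)$$
is non-negative, and $\mathrm ED(Z)\le\Delta$. Consider the unit vectors $\psi_1=|e_z-G|/A(z)$ and $\psi_2=|e_z-\check G|/A(-z)$ of $L^r(\mathbb R)$. The triangle inequality gives
$$D(z)\ge\min\big(A(z),A(-z)\big)\Big(1-\Big\|\frac{\psi_1+\psi_2}2\Big\|_r\Big)\ge c\Big(1-\Big\|\frac{\psi_1+\psi_2}2\Big\|_r^r\Big).$$
By (16) with $\nu=r$ and the Schwarz inequality,
$$D(z)\ge c\Big(\int|\psi_1^r-\psi_2^r|\Big)^2.$$

Let $I_1=\int_{-\infty}^0G^r$ and $I_2=\int_{-\infty}^0\check G^r$, so that $I_1+I_2=\rho(0)$. For $z>0$, restricting the last integral to the negative half-line gives $|I_1/\rho(z)-I_2/\rho(-z)|\le C\sqrt{D(z)}$. Multiplying by $2\rho(z)\rho(-z)$, we obtain
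$$\Big|(I_1-I_2)\big(\rho(z)+\rho(-z)\big)-\rho(0)\big(\rho(z)-\rho(-z)\big)\Big|\le C(1+z)^2\sqrt{D(z)}.\tag{17}$$
Use $|\rho(z)-\rho(-z)|\le2z$ and average (17) over $0<z<\eta\le1$. This yields
$$|I_1-I_2|\le C\big(\eta+\sqrt{\Delta/\eta}\big),$$
and optimizing in $\eta$ gives $|I_1-I_2|\le C\Delta^{1/3}$. Returning to (17), we find
$$|\rho(z)-\rho(-z)|\le C(1+z)^2\big(\Delta^{1/3}+\sqrt{D(z)}\big).$$
As $\rho\ge\delta$, the same bound holds for $|f(z)-f(-z)|$. This implies (15). ∎

**THEOREM 4.** *For the loss (1) and all $m,n$ we have $v\ge\kappa a^s(1-Ca^2)$.*

Proof. We may assume that $a$ is small. Give $p$ the a priori distribution used in [14], namely the beta distribution with both parameters equal to $\alpha=am/(1-2a)$. By (5), $1/\alpha\le32a$. Given $K$, the variable $ny$ has the beta-binomial distribution described in Lemma 2, with
$$\mu=a+(1-2a)K/m,\qquad\theta=(1-2a)/m,\qquad\varepsilon\le Ca .$$
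Put $\omega=2\mu-1=\mathrm E(2p-1\mid K)$. By Jensen's inequality,
$$\mathrm E\omega^4\le\mathrm E(2p-1)^4=\frac3{(2\alpha+1)(2\alpha+3)}\le Ca^2 .\tag{18}$$

From (4),
$$\zeta:=\frac{\tau^2}{a^2}=\Big(1+\frac1{2\alpha}\Big)(1-\omega^2).$$
Thus $\zeta$ is bounded and $\mathrm E(\zeta-1)^2\le Ca^2$. The conditional variance of $y$ is $\tau^2/(1+\theta)$, and its mean is $a^2$ by (6). Hence $\mathrm E\zeta=1+\theta$. Since $\zeta^{s/2}\ge1+\frac s2(\zeta-1)-C(\zeta-1)^2$, it follows that
$$\mathrm E\tau^s\ge a^s(1-Ca^2).\tag{19}$$

Take any $g\in\mathcal Q^{m+1}$. Extend $g_K$ by $0$ to the left and by $1$ to the right of $(0,1)$, and put $G(u)=g_K(\mu+\tau u)$. Then $\Lambda(e_y,g_K)=\tau^s\rho_G(\xi)^s$. On the event $|\omega|\le\frac12$, Lemma 4 applies conditionally on $K$, with $|\gamma|\le Ca|\omega|$. Therefore
$$\max_pR_0(p,g)\ge\mathrm E\Big[\tau^s\big(\kappa-Ca^{3/2}|\omega|^{3/2}-Ca^2\big);\ |\omega|\le\tfrac12\Big].$$
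By (18), $\mathrm P(|\omega|>\frac12)\le Ca^2$ and $\mathrm E|\omega|^{3/2}\le Ca^{3/4}$. As $\tau\le Ca$, the theorem follows from (19). ∎

**5.** We can now put the two sides together.

**THEOREM 5.** *Let $X$ and $Y$ be independent samples of arbitrary sizes $m$ and $n$ from an unknown distribution function $F$.*

*(i) Let $W$ have no atoms, and let the loss be continuous and convex in the quantiles. Then $V=v$. If $g$ attains the minimum in (3), the predictor $\Phi_g$ given by (7) is minimax.*

*(ii) Let $W$ have no atoms, and let the loss be (1) with $1\le r,q<\infty$. Then*
$$\kappa_{r,q}\,a^{q/r}\Big[1-C\Big(\frac1m+\frac1n\Big)\Big]\le V\le\sup_FR(F,\Phi_{g^*})\le\kappa_{r,q}\,a^{q/r}\Big[1+C\Big(\frac1m+\frac1n\Big)\Big],$$
*where $a$, $\kappa_{r,q}$ and $g^*$ are given by (4), (9) and (12), and $C$ depends only on $r$ and $q$.*

*(iii) Let $W$ be arbitrary, and let the loss be (2) with $q=2$ and $1\le r\le2$. Then $V=a^2$ and $\Phi_0$ is minimax.*

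*If $W$ is Lebesgue measure on $[0,1]$, these statements also hold with $F$ restricted to distributions on $[0,1]$.*

Proof. Theorems 1 and 3 give (i). Theorems 1–4 and (5) give (ii).

For the loss in (iii), regard $g_k$ as the distribution function of a variable $T$ with values in $[0,1]$. Then, for fixed $y$,
$$\Lambda(e_y,g_k)=(\mathrm E|y-T|^r)^{2/r}\ge(y-\mathrm ET)^2,$$
with equality when $T$ is constant. So (3) is the binomial prediction problem with squared error. The rule $d_k=a+(1-2a)k/m$ has constant risk $a^2$ by (6). It is Bayes for the a priori distribution of Theorem 4 if $n>1$, and for $p=\frac12$ if $n=1$. Hence $v=a^2$. For $g_k=e_{d_k}$ the predictor $\Phi_0$ satisfies (7) whatever $W$ is, and Theorems 1 and 3 apply.

The last assertion follows from the remark after Theorem 3. ∎

For the losses (2) we have shown that $V=v$ when $q\ge r$ and $W$ has no atoms. The condition $q\ge r$ is exact.

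**THEOREM 6.** *Let $W$ have no atoms, and let the loss be (2) with $1\le q<r<\infty$. Then $\liminf V/v>1$ as $m=n\to\infty$.*

Proof. Taking $g_k=e_{k/m}$ gives
$$v\le\max_p\mathrm E_p|y-K/m|^q=(\mathrm E|Z|^q+o(1))a^q.$$

For $z\in\mathbb R^2$ write $|z|_r=\big((|z_1|^r+|z_2|^r)/2\big)^{1/r}$. Let $t_0$ be a median of $W$. Consider the distributions with masses $p_1$, $p_2-p_1$, $1-p_2$ at $-l$, $t_0$, $l$. Apply Jensen's inequality on $[-l,t_0)$ and on $[t_0,l)$, and let $l\to\infty$. It follows that $V$ is at least the Bayes risk, for any Dirichlet a priori distribution, of predicting $\mathbf y=(\hat F(-l),\hat F(t_0))$ with the loss $|\mathbf y-d|_r^q$.

Fix such an a priori distribution. We have $a^2\sim1/(2m)$. By the normal limits of the Dirichlet and multinomial distributions, the conditional law of $(\mathbf y-\mathrm E(\mathbf y\mid X))/a$ given $X$ tends almost surely to the law of a centred normal vector $\zeta_p$ with covariances $4(\min(p_i,p_j)-p_ip_j)$. By symmetry and convexity, $\mathrm E|\zeta_p-d|_r^q$ is least at $d=0$. Fatou's lemma then shows that $\liminf V/a^q$ is at least the a priori mean of $\mathrm E|\zeta_p|_r^q$. Concentrating the a priori distribution, we get
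$$\liminf V/a^q\ge\mathrm E|\zeta_p|_r^q\qquad\text{whenever }0<p_1<p_2<1 .$$

Take $p=(\frac12-\delta,\frac12+\delta)$. Then we may write
$$\zeta_p=\sqrt{1-2\delta}\,\big(Z+\sqrt{2\delta}\,Z',\ Z-\sqrt{2\delta}\,Z'\big),$$
with $Z'$ an independent copy of $Z$, and $\mathrm E|\zeta_p|_q^q=(1-4\delta^2)^{q/2}\mathrm E|Z|^q$. As $\delta\to0$, the non-negative variable $(|\zeta_p|_r^q-|\zeta_p|_q^q)/\delta$ tends almost surely to $q(r-q)|Z|^{q-2}Z'^2$. By Fatou's lemma, $\mathrm E|\zeta_p|_r^q>\mathrm E|Z|^q$ for small $\delta$. ∎

**6.** The case $r=2$ of Theorem 5 (iii) is the main theorem of Trybuła [14]. He admits predictors which are not monotone, but this does not lower the value: under $F_{l,p}$, Jensen's inequality allows a predictor to be replaced on $[-l,l)$ by its $W$-mean.

For the loss (1) with $q=r>1$, the minimization in (9) can be done pointwise. It gives
$$G_*=\frac{\mathcal N^{1/(r-1)}}{\mathcal N^{1/(r-1)}+(1-\mathcal N)^{1/(r-1)}},\qquad\kappa_{r,r}=\int_{-\infty}^\infty\frac{\mathcal N(1-\mathcal N)}{\big(\mathcal N^{1/(r-1)}+(1-\mathcal N)^{1/(r-1)}\big)^{r-1}}\,du .$$
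In particular $\kappa_{2,2}=1/\sqrt\pi$. For the squared Wasserstein distance of order 2 on $[0,1]$, the predictor of Theorem 5 (ii) has the quantile function
$$\sum_{k=0}^m\big(X_{(k+1)}-X_{(k)}\big)\,\mathcal N\Big(\frac{u-u_k}a\Big),\qquad u_k=\frac km+4a\,\frac km\Big(1-\frac km\Big)\Big(1-\frac{2k}m\Big),$$
where $X_{(1)}\le\dots\le X_{(m)}$ are the order statistics, $X_{(0)}=0$ and $X_{(m+1)}=1$.

We have no closed form for the exact minimizer in (3) in general. For the loss (1), averaging each $g_k$ over the intervals $((j-1)/n,j/n)$ does not increase $R_0$, so (3) is a convex problem in $(m+1)n$ real variables. On $[0,1]$ the resulting minimax predictor is the sample distribution function of $n$ points, each an affine function of the order statistics.

Under the loss (1) and the distributions $F_{l,1/2}$ with $l\to\infty$, both $F_m$ and $\Phi_0$ have risk $(\mathrm E|Z|^s+o(1))a^s$ as $m,n\to\infty$. By Lemma 1 and Theorem 5 (ii), for $W$ without atoms and $r>1$ they are not asymptotically minimax. For $r=q=2$ they lose the factor $\sqrt2$ at these distributions.

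The order of the remainder in Theorem 5 (ii) cannot be improved in general. Take $r=1$, $q=4$ and $m=n$, so that $\kappa=3$. The variable $T=(y-a-(1-2a)K/m)/a$ has mean $w=2p-1$ and variance $1-w^2$. Its third cumulant is $O(|w|/m)$ and its fourth is $-(1+o(1))(1-w^2)(1-3w^2)/m$. Hence
$$\mathrm ET^4\le3-2w^4+Cw^2/m-(1+o(1))/m,$$
and Theorem 1 gives $V\le a^4\big(3-(1+o(1))/m\big)$.

The results carry over to the estimation of $F$ itself. The proofs of Theorems 1 and 3 remain valid with $F$ in place of $\hat F$ and $p$ in place of $y$, Jensen's inequality being applied to an integral in $L^1$. As $n\to\infty$, $R_0$ converges uniformly to its estimation counterpart, and $a\to1/(2(\sqrt m+1))$. Since $C$ does not depend on $n$, Theorem 5 (ii) passes to the limit. For example, the minimax risk of estimating a distribution on $[0,1]$ in the squared Wasserstein distance of order 2 is
$$\frac{1+O(1/m)}{2\sqrt\pi\,(\sqrt m+1)} .$$

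The binomial problems with squared error were solved by Hodges and Lehmann [5], who also used two-point distributions as least favourable for the mean of a bounded variable. The a priori distributions of Section 4 are those of Phadia [12] and Trybuła [14]. For losses that are integrals over $t$ of a pointwise loss, the reduction to a binomial problem is known; see Yu [15] and Jokiel-Rokita and Magiera [7] for estimation, and Jokiel-Rokita [6] for prediction. The loss (1) with $r>1$ is not of that type, and it is the combination (7) of quantile functions that makes the reduction possible. Convexity in the quantile function is the one-dimensional form of McCann's displacement convexity [10].

Dvoretzky, Kiefer and Wolfowitz [2] and Millar [11] proved that the sample distribution function is asymptotically minimax for wide classes of losses based on the difference of distribution functions. The lower bound in Theorem 6 follows their multinomial approach. Minimax rates in Wasserstein distance are studied by Singh and Póczos [13]. The first-order constant for absolute error, which corresponds to $r=q=1$, appears in [3] and [8]. Cohen, Tegnér and Wiesel [1, Corollary 2.11] showed that, for the empirical measure on a grid and $r=1$, the symmetric two-point distribution makes the limit law largest in the increasing convex order. Second-order minimax theory for parametric models goes back to Levit [9]. Smoothly weighted order statistics were proposed as quantile estimators by Harrell and Davis [4], among others. We know of no earlier exact minimax solution, or sharp minimax constant, for the loss (1) with $r>1$.

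## SUMMARY

The sample distribution function of $n$ future observations is predicted from $m$ past ones. For a weight measure without atoms and any continuous loss jointly convex in the quantile functions, the minimax risk equals the value of the binomial problem (3), and a predictor of the form (7) is minimax. For the $q$-th power of the Wasserstein distance of order $r$ on $[0,1]$, with $1\le r,q<\infty$, the minimax risk is $\kappa_{r,q}a^{q/r}(1+O(1/m+1/n))$, where $a$ is Trybuła's constant and $\kappa_{r,q}$ is given by (9). The predictor defined by (7) and (12) attains it to the same accuracy.
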